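# Learning the Proportion of Atypical Points in the Contaminated Gaussian Cluster-Weighted Model: Minimax Exponents and Adaptive Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contaminated Gaussian cluster-weighted model estimates the proportions of outliers and leverage points in each group, which trimming methods must fix in advance. It does so by assuming that the atypical points of each kind in a group share a single variance inflation. We remove this assumption and determine how well the proportions can still be learned. If the inflation has an arbitrary law on a closed set $S\subset(1,\infty)$, the minimax rate is $n^{-\gamma(S)+o(1)}$, where $2\gamma(S)$ is the probability that planar Brownian motion started at $1$ reaches the imaginary axis before $S$. Inflation by at least $\eta$ gives $\gamma=\arccos(1/\eta)/\pi$, and the rate is nearly parametric exactly when $S$ has logarithmic capacity zero. A single nonparametric maximum likelihood estimator attains the exponent for every $S$, without knowing $S$ or the number of groups, and with overlapping groups. It also estimates the regression coefficients at a nearly parametric rate, separates typical points, outliers, and good and bad leverage points, and yields confidence intervals that adapt to $S$.

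## 1. Introduction

Let a response $Y\in\mathbb R^{d_Y}$ and a random covariate $X\in\mathbb R^{d_X}$ be observed on a population of $k$ unlabelled groups. The cluster-weighted model (CWM; Gershenfeld, 1997) gives each group its own covariate distribution and its own linear regression. Punzo and McNicholas (2017) made it robust by drawing both the covariates and the errors of each group from the contaminated Gaussian distribution of Tukey (1960),

$$\alpha N(\mu,\Sigma)+(1-\alpha)N(\mu,\eta\Sigma),\qquad \eta>1. \tag{1}$$

An observation is an outlier, a good leverage point, or a bad leverage point according as its error, its covariate, or both come from the inflated part.

The main argument for this approach is that $1-\alpha$ is estimated, whereas trimming (García-Escudero et al., 2017) needs it beforehand. In (1), however, $\alpha$ is pinned down by the assumption that all atypical points are inflated by the same factor. Can the proportion be learned without that assumption? If so, how fast, and does maximum likelihood (ML) achieve it?

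This paper answers these questions when each atypical point has its own inflation, drawn from an unknown law. For a nonempty closed set $S\subset\mathbb R$ contained in $(1,\infty)$, define

$$\gamma(S)=\tfrac12\Pr\{\text{Brownian motion in }\mathbb C\text{ started at }1\text{ reaches the imaginary axis before }S\}. \tag{2}$$

If the inflations lie in $S$, then ML estimates the proportion at rate $n^{-\gamma(S)+o(1)}$ (Theorem 1), and no estimator has a better minimax exponent (Theorem 2). The exponent does not depend on the dimensions. Table 1 gives examples.

**Table 1.** Minimax exponent for the proportion of atypical points.

| Possible inflations $S$ | $\gamma(S)$ |
|---|---|
| finite, as in (1), or countable | $1/2$ |
| $[\eta,\infty)$ | $\arccos(1/\eta)/\pi$ |
| $[9,\infty)$ | $0.4646$ |
| $[2,\infty)$ | $1/3$ |
| $[\sqrt2,\infty)$ | $1/4$ |

The closest earlier results for mixture models are the following.

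1. Oh and Seo (2024) and Oh et al. (2026) fit nonparametric Gaussian scale mixtures to the errors of regression mixtures, following Kiefer and Wolfowitz (1956). Oh et al. prove identifiability and consistency for known $k$, under an ordering condition on the scale laws.
2. Kitamura and Laage (2018) and Ma et al. (2021) identify regression mixtures with unspecified errors from non-parallel regression functions, and construct estimators.
3. Zhang and Volgushev (2026) show that nonparametric ML adapts to finitely supported mixing laws in Gaussian location and Poisson mixtures.

None of these gives a rate for a proportion of atypical points, and we know of no such rate for scale contamination with an unspecified law, even with one group.

Section 2 defines the model, and Section 3 relates it to other work. Section 4 gives two quantitative identifiability results. The main theorems are in Section 5, their consequences in Section 6, and their limits in Section 7. Proofs are in the appendices.

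## 2. The model

Let $\phi(\cdot;\mu,\Sigma)$ be the Gaussian density. For a probability measure $G$ on $[1,\infty)$, called the *inflation law*, put

$$f(w;\mu,\Sigma,G)=\int\phi(w;\mu,\eta\Sigma)\,dG(\eta),\qquad \alpha=G(\{1\}).$$

We call such a density a *factor*. It is *$S$-contaminated* if $G(\{1\}\cup S)=1$. The model is

$$p_\vartheta(x,y)=\sum_{j=1}^k\pi_j\,f_{X|j}(x)\,f_{Y|j}(y-\beta_jx). \tag{3}$$

Here $\beta_j$ is a $d_Y\times d_X$ matrix of slopes, and $f_{X|j}=f(\cdot;\mu_{X|j},\Sigma_{X|j},G_{X|j})$. The factor $f_{Y|j}$ is defined likewise, with $\mu_{Y|j}$ the intercept. In group $j$, the proportion of leverage points is $1-\alpha_{X|j}$ and that of outlying errors is $1-\alpha_{Y|j}$.

Fix $M\ge3$ and $\alpha^*\in(0,1)$. The parameter space $\Theta$ consists of all $\vartheta$ with $k\le M$, $\pi_j\ge1/M$, centres and slopes of norm at most $M$, covariance eigenvalues in $[1/M,M]$, and every $\alpha\ge\alpha^*$. The inflation laws are otherwise free.

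The true parameter lies in the subset $\Theta_0$ on which, for $j\ne l$:

- **(R1)** $\|\beta_j-\beta_l\|\ge1/M$;
- **(R2)** $|\mu_{X|j}-\mu_{X|l}|+\|\Sigma_{X|j}-\Sigma_{X|l}\|\ge1/M$;
- **(R3)** $\int\sqrt\eta\,dG\le M$ for every inflation law.

Thus regression lines may cross, groups may overlap heavily, and variances may be infinite. Condition (R2) is a form of assignment dependence, the feature that distinguishes CWMs from ordinary regression mixtures.

Constants $c,C,n_0$ may depend on $M,\alpha^*,d_X,d_Y$, and on $S,\kappa,\zeta$ where these appear.

## 3. Relation with other contaminated models

### 3.1 Comparison with parametric contamination

Taking $G=\alpha\delta_1+(1-\alpha)\delta_\eta$ in (3) gives the model of Punzo and McNicholas, who left the asymptotics of ML as future work. In this case $\gamma=1/2$. So, when (1) is correct, leaving $G$ unspecified costs nothing in the exponent.

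### 3.2 Comparison with two-groups models

In multiple testing, $\alpha$ is the null proportion. When non-null observations have shifted means, the minimax rates of Cai and Jin (2010) and Kotekal and Gao (2024) for a fixed non-null fraction are logarithmic. A single univariate factor is instead the scale-mixture model of Stephens (2017), with common standard errors. Our proofs apply to one factor observed on its own, and give the minimax exponent for its null proportion when $S$ is unbounded.

### 3.3 Comparison with analytic extrapolation

The function $(2/\pi)\operatorname{Re}\arcsin(z/\eta)$ is bounded and harmonic on the right half-plane slit along $[\eta,\infty)$. It equals $0$ on the imaginary axis and $1$ on the slit. Evaluating it at $z=1$ gives the formula in Table 1. In particular, $\gamma(S)>0$ for every $S$.

The same arcsine appears in Brown and Grabovsky (2024), as the exponent for extrapolating a completely monotone function from an interval. The use of complex analysis for minimax rates of functionals of a mixing law follows Polyanskiy and Wu (2019). Our problem also involves an arbitrary and unknown $S$, an unknown position of the atom, and unlabelled groups.

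## 4. Identifiability

The first result separates the groups with an arbitrarily small loss in the exponent.

**Proposition 1.** *For each $\kappa\in(0,1)$ there are $h_0,C>0$ with the following property. Let $\vartheta\in\Theta_0$ and $\tilde\vartheta\in\Theta$, with $\tilde k\le k$ and $\|p_\vartheta-p_{\tilde\vartheta}\|_1\le h\le h_0$. Then $\tilde k=k$ and, after relabelling, for every group and every factor,*

$$|\tilde\pi_j-\pi_j|+\|\tilde\beta_j-\beta_j\|+|\tilde\mu-\mu|+\|\tilde f-f\|_1\le Ch^{1-\kappa}.$$

*Proof.* See Appendix A. ∎

The second result separates the typical from the atypical points of one factor. A fitted law may spread the atom at $1$ over nearby values, so we count the window $I_n=[1,1+1/\ln n]$ as typical. For a factor $(\tilde\mu,\tilde\Sigma,\tilde G)$, put

$$\tilde\alpha^\circ=\tilde G(I_n),\qquad \tilde\Sigma^\circ=\frac{\tilde\Sigma}{\tilde\alpha^\circ}\int_{I_n}\eta\,d\tilde G,\qquad \tilde f^\circ=\int_{I_n}\phi(\cdot;\tilde\mu,\eta\tilde\Sigma)\,d\tilde G. \tag{4}$$

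**Proposition 2.** *Fix $S$ and $\zeta,\kappa>0$. Let $f,\tilde f$ be factors obeying the bounds of $\Theta$, with $f$ being $S$-contaminated and $\|f-\tilde f\|_1\le n^{-\zeta}$. Then, for $n\ge n_0$,*

$$|\tilde\alpha^\circ-\alpha|+\|\tilde\Sigma^\circ-\Sigma\|+\|\tilde f^\circ-\alpha\phi(\cdot;\mu,\Sigma)\|_1\le n^{-2\zeta\gamma(S)+\kappa}.$$

*Proof.* See Appendix C. ∎

The support of $\tilde G$ is unrestricted here. This is what lets an estimator adapt to $S$.

Appendix F shows that (R1) and (R2) cannot simply be dropped. Without (R1), the proportions can be unidentifiable. Without (R2), they cannot be estimated faster than $n^{-1/3}$ for any $S=[\eta,\infty)$. A gap between $1$ and $S$ is also needed for uniform consistency, since $\delta_1$ and $\alpha^*\delta_1+(1-\alpha^*)\delta_{1+1/n}$ cannot be told apart from $n$ observations.

## 5. Maximum likelihood estimation

### 5.1 The estimator

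Let $\ell_n$ be the log-likelihood of an i.i.d. sample of size $n$. Put $\Lambda_n(\tilde\vartheta)=\ell_n(\tilde\vartheta)-\tilde k\ln^4n$ and

$$\mathcal L_n=\Big\{\tilde\vartheta\in\Theta:\ \Lambda_n(\tilde\vartheta)\ge\sup_\Theta\Lambda_n-\tfrac12\ln^4n\Big\}.$$

The likelihood is bounded on $\Theta$, so $\mathcal L_n$ is nonempty. Any $\hat\vartheta\in\mathcal L_n$ serves as the estimate, and (4) gives $\hat\alpha^\circ$ and $\hat\Sigma^\circ$. No information about $S$ is used.

### 5.2 Rates of convergence

**Theorem 1.** *Fix $S$ and $\kappa>0$. For $n\ge n_0$ and every $\vartheta\in\Theta_0$, the following holds with probability at least $1-C/n$. The set $\mathcal L_n$ contains $\vartheta$, every $\hat\vartheta\in\mathcal L_n$ has $\hat k=k$, and, after relabelling:*

*(a) all weights, slopes, intercepts and covariate centres are estimated to within $n^{-1/2+\kappa}$, as are all factors in $L^1$;*

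*(b) every $S$-contaminated factor satisfies*

$$|\hat\alpha^\circ-\alpha|+\|\hat\Sigma^\circ-\Sigma\|\le n^{-\gamma(S)+\kappa}.$$

*Proof.* See Appendix D. ∎

Each factor is therefore estimated at the rate set by the support of its own inflation law, however the other factors are contaminated.

### 5.3 Optimality

**Theorem 2.** *Let $\vartheta^0\in\Theta_0$ be a Gaussian CWM with $k$ groups, and choose one of its factors. Let $\mathcal N$ consist of the $\vartheta\in\Theta_0$ that differ from $\vartheta^0$ only in their inflation laws and whose chosen factor is $S$-contaminated. Suppose that $k\ge2$ or that $S$ is unbounded. Then, for every $\kappa>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{\vartheta\in\mathcal N}\ \Pr\nolimits_\vartheta\big\{|\check\alpha-\alpha|\ge n^{-\gamma(S)-\kappa}\big\}\ge\tfrac12,$$

*where $\alpha$ belongs to the chosen factor and the infimum is over all estimators.*

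*Proof.* See Appendix E. ∎

Thus $\gamma(S)$ is the exact minimax exponent, and knowing $S$, the centres, the slopes and the reference covariances would not improve it. Planar Brownian motion avoids a closed set almost surely exactly when the set has logarithmic capacity zero (Port and Stone, 1978). Hence the minimax rate is $n^{-1/2+o(1)}$ if and only if $S$ has capacity zero. Some sets of Lebesgue measure zero, such as a translate of the middle-thirds Cantor set, already cause a polynomial loss.

## 6. Operational aspects

### 6.1 Automatic detection of atypical points

Label an observation by $(j,u,v)$, where $j$ is its group, and $u$ and $v$ equal $1$ if its error and its covariate, respectively, are typical. For each factor put $f^1=\alpha\phi(\cdot;\mu,\Sigma)$ and $f^0=f-f^1$. The posterior probability of the label is

$$r_{juv}(x,y)=\pi_jf^v_{X|j}(x)\,f^u_{Y|j}(y-\beta_jx)\big/p_\vartheta(x,y).$$

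Define $\hat r_{juv}$ in the same way from $\hat\vartheta$, with $\hat f^1=\hat f^\circ$.

**Proposition 3.** *If all factors are $S$-contaminated, then with probability at least $1-C/n$,*

$$\int\sum_{j,u,v}|\hat r_{juv}-r_{juv}|\,p_\vartheta\le Cn^{-\gamma(S)+\kappa}.$$

*The same bound holds for the excess error probability, over the Bayes rule, of choosing the label with the largest $\hat r_{juv}$.*

*Proof.* See Appendix D. ∎

### 6.2 Confidence intervals

Label the members of $\mathcal L_n$ by matching their slopes with those of one fixed member. For a given factor, take the smallest interval containing all the values $\tilde\alpha^\circ$, $\tilde\vartheta\in\mathcal L_n$.

By Theorem 1, this interval covers $\alpha$ with probability at least $1-C/n$, uniformly over the $\vartheta\in\Theta_0$ for which that factor has no mass in $(1,1+1/\ln n]$. With the same probability, its length is at most $2n^{-\gamma(S)+\kappa}$ when the factor is $S$-contaminated. The interval is therefore both honest and adaptive. In particular, it has length $n^{-1/2+o(1)}$ under (1), although its coverage does not rely on (1).

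### 6.3 Some notes on robustness

Guided by Hennig (2004), Punzo and McNicholas conjectured that only extreme outliers can break their estimator. A quantitative statement of this kind holds for ours.

**Proposition 4.** *Let $k$ be known and $\zeta\in(0,1/2)$. Add to the sample $N$ arbitrary points of norm at most $R\ge1$, where $N\ln(nR)\le n^{1-2\zeta}$. Let $\hat\vartheta$ maximize the likelihood of the enlarged sample, to within $\ln^4n$, over the $k$-group members of $\Theta$. With probability at least $1-C/n$, parts (a) and (b) of Theorem 1 hold with $1/2$ and $\gamma(S)$ replaced by $\zeta$ and $2\zeta\gamma(S)$.*

*Proof.* See Appendix D. ∎

## 7. Discussion

The proportions of outliers and leverage points can be learned without modelling how atypical those points are, and likelihood alone does so with the best possible exponent. The cost is determined by the harmonic measure (2) of the set of inflations.

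The results have the following limits.

- Rates are determined up to a factor $n^{o(1)}$, in fixed dimension and with bounded finite-dimensional parameters. Optimality in Theorem 1(b) is proved for $\alpha$, not for $\Sigma$. The rates in Propositions 3 and 4 are upper bounds only.
- For one group and bounded $S$, Theorem 2 does not apply, and a faster rate may be possible.
- Theorem 1 concerns near-global maximizers. We do not show that an ECM algorithm finds one.

## Appendix A. Proof of Proposition 1

We use two elementary facts about factors whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$.

**(F1)** For fixed $G$, the map $(\mu,\Sigma)\mapsto f$ is Lipschitz into $L^1$. This holds for each Gaussian in the mixture, uniformly in $\eta\ge1$, and so also for any part of the mixture.

**(F2)** The characteristic function of $f$ has no zeros and is bounded by $e^{-c|t|^2}$. By Fourier inversion, $\|f-\tilde f\|_1\le\epsilon\le1/2$ implies $\|f-\tilde f\|_\infty\le C\epsilon\ln^{d/2}(1/\epsilon)$ in dimension $d$.

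**Lemma 1.** *Let $f,\tilde f$ obey the bounds of $\Theta$, and let $\pi,\tilde\pi\in[1/M,1]$. Suppose $|\pi f-\tilde\pi\tilde f|\le\epsilon$ on $\{|w|\le2M\}$. Then, for some $\lambda_0\in[M^{-2},M^2]$,*

$$|\tilde\mu-\mu|+\|\tilde\Sigma-\Sigma/\lambda_0\|\le C\epsilon.$$

*Consequently, $\bar f=f(\cdot;\mu,\Sigma/\lambda_0,\tilde G)$ satisfies $\|\bar f-\tilde f\|_1\le C\epsilon$.*

*Proof.* The function $\pi f$ depends only on $q(w)=(w-\mu)'\Sigma^{-1}(w-\mu)$. Since $\alpha\ge\alpha^*$, its derivative with respect to $q$ is at most $-c$ on bounded sets. As $\tilde f$ is constant on $\{\tilde\mu+\tilde\Sigma^{1/2}e:|e|=1\}$, the oscillation of $q$ on this ellipsoid is at most $C\epsilon$.

Comparing $e$ with $-e$ gives $|\tilde\mu-\mu|\le C\epsilon$. It follows that the eigenvalues of $\tilde\Sigma^{1/2}\Sigma^{-1}\tilde\Sigma^{1/2}$ differ by at most $C\epsilon$. Take $1/\lambda_0$ to be one of them, and apply (F1). ∎

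Write $A_j=\pi_jf_{X|j}$ and $e_j(x,t)=e^{it'\beta_jx}$, and let $\psi_j$ be the characteristic function of $f_{Y|j}$. The Fourier transform of $p_\vartheta$ in $y$ is $\sum_jA_j\psi_je_j$. Below, $K$ is a closed ball in $\mathbb R^{d_X}$ and $U=\{|t|\le1\}$.

**Lemma 2.** *Let the $\beta_j$ be distinct, and let each $H_j$ be a finite sum of products $u(x)v(t)$ of continuous functions. If $\sum_je_jH_j=0$ on $K\times U$, then every $H_j$ vanishes there.*

*Proof.* Write $H_j=\sum_su_{js}v_{js}$, with the $u_{js}$ linearly independent on $K$ for each $j$. The Gram determinant in $L^2(K)$ of all the functions $u_{js}e_j(\cdot,t)$ is real-analytic in $t$. Take a ray on which $(\beta_j-\beta_l)'t\ne0$ for all $j\neq l$. By the Riemann–Lebesgue lemma, the determinant has a positive limit along it. So the determinant is nonzero for a dense set of $t$, and at those $t\in U$ all the $v_{js}$ vanish. ∎

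**Lemma 3.** *The Gram matrix in $L^2(K)$ of $A_j(x)e^{ic_j'x}$, $j=1,\dots,k$, has eigenvalues bounded away from zero, uniformly in $\vartheta\in\Theta_0$ and $c_1,\dots,c_k\in\mathbb R^{d_X}$.*

*Proof.* We first prove independence by ordering transforms, as in Teicher (1963). A linear relation on $K$ extends to $\mathbb R^{d_X}$ by analyticity. Omitting the subscript $X$, choose by (R2) a direction $e$ for which the pairs $(e'\Sigma_je,e'\mu_j)$ are distinct. By dominated convergence, the Fourier transform of the $j$th function at $se$ is asymptotic, as $s\to\infty$, to

$$C_j\exp\{-s^2e'\Sigma_je/2-s\,e'\Sigma_jc_j+is\,e'\mu_j\},\qquad C_j\ne0.$$

In a nontrivial relation, keep the terms with the smallest $e'\Sigma_je$ and, among these, the smallest $e'\Sigma_jc_j$. They form a nonzero trigonometric sum with distinct frequencies that tends to zero, which is impossible.

For uniformity, note that $\Theta_0$ is compact under weak convergence of the inflation laws, by (R3). Any sequence has a subsequence along which $\vartheta$ converges and each $c_j-c_l$ converges or tends to infinity. By the Riemann–Lebesgue lemma, the Gram matrices then converge to a block-diagonal matrix. Its blocks are positive definite by the first part. ∎

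To prove the proposition, take any sequence $(\vartheta,\tilde\vartheta,h)$ satisfying its hypotheses, with $h\to0$. It suffices to find a subsequence along which $\tilde k=k$ and the errors are $O(h^{1-\kappa})$. We suppress the index, and $\Delta$ denotes a quantity for $\tilde\vartheta$ minus the same quantity for $\vartheta$.

**Step 1: the limits agree.** Pass to a subsequence along which $k$ and $\tilde k$ are constant, the finite-dimensional parameters converge, and all inflation laws converge weakly on $[1,\infty]$. The limit of $\vartheta$ lies in $\Theta_0$, and $p_\vartheta$ converges in $L^1$ by Scheffé's lemma. Hence $p_{\tilde\vartheta}$ has the same $L^1$ limit. Its pointwise limit therefore has mass one, so no limiting inflation law charges $\infty$.

Apply Lemma 2 to the distinct slopes of the two limits. At the limit, it gives

$$A_j\psi_j=\sum_{l:\tilde\beta_l=\beta_j}\tilde A_l\tilde\psi_l .$$

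Each sum is nonempty. By (R1) and $\tilde k\le k$, each has exactly one term, and $\tilde k=k$. Relabel accordingly. Setting $t=0$ shows that $\Delta A_j\to0$ locally uniformly. Then $\Delta\psi_j\to0$ uniformly on $U$, and $\Delta\beta_j\to0$.

**Step 2: a linear bound.** Choose an open cone on which eventually $|(\tilde\beta_j-\tilde\beta_l)x|\ge c|x|$ for $j\ne l$. Let $\mathcal C$ be its part outside a large ball. By the Riemann–Lebesgue lemma, the Gram matrix in $L^2(U)$ of the functions $\tilde\psi_j\tilde e_j(x,\cdot)$ is uniformly invertible for $x\in\mathcal C$. Fix $K\subset\mathcal C$.

Let $D$ be the Fourier transform in $y$ of $p_{\tilde\vartheta}-p_\vartheta$, so that $\int|D(x,t)|\,dx\le h$ for every $t$. Then

$$\sum_j\tilde e_j\{\tilde\psi_j\,\Delta A_j+A_j\,\Delta\psi_j\}=D-\sum_jA_j\psi_j(\tilde e_j-e_j). \tag{5}$$

We claim that

$$N:=\sum_j\Big\{\|\Delta\beta_j\|+\|\Delta A_j\|_{L^1(K)}+\sup_U|\Delta\psi_j|\Big\}=O(h). \tag{6}$$

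We normalize and pass to the limit, as in Chen (1995). Suppose that $h/N\to0$ along a subsequence.

Pair (5) with the $A_l\tilde e_l$ in $L^2(K)$, and solve for the $\Delta\psi_j$ by Lemma 3. This writes $\Delta\psi_j/N$ as a member of a bounded equicontinuous family on $U$, plus a uniform $O(h/N)$. Indeed, the phases and $(\tilde e_j-e_j)/N$ are uniformly Lipschitz on $K\times U$, and $\psi_j,\tilde\psi_j$ converge uniformly. Likewise, pairing with the $\tilde\psi_l\tilde e_l$ in $L^2(U)$ writes $\Delta A_j/N$ as a member of a bounded equicontinuous family on $K$, plus $O(h/N)$ in $L^1(K)$.

By the Arzelà–Ascoli theorem, a subsequence of $(\Delta\beta_j,\Delta A_j,\Delta\psi_j)/N$ converges in the norm of (6). Its limit $(\dot\beta_j,\dot A_j,\dot\psi_j)$ has norm one, $\dot A_j$ and $\dot\psi_j$ are continuous, and $\dot\psi_j(0)=0$. At the limiting parameter, (5) gives

$$\sum_je_j\{\psi_j\dot A_j+A_j\dot\psi_j+i(t'\dot\beta_jx)A_j\psi_j\}=0\quad\text{on }K\times U.$$

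By Lemma 2, each brace vanishes. Setting $t=0$ gives $\dot A_j=0$. Then $\dot\psi_j(t)/\psi_j(t)=-it'\dot\beta_jx$ for all $x\in K$, so $\dot\beta_j=0$ and $\dot\psi_j=0$. This contradiction proves (6).

**Step 3: the error factors.** By (6) and (F1), the function

$$E(x,y)=\sum_jA_j(x)\,\Delta f_{Y|j}(y-\tilde\beta_jx)$$

has norm $O(h)$ in $L^1(K\times\mathbb R^{d_Y})$. Let $\hat E$ be its Fourier transform in $y$. Inverting the Gram matrix of Lemma 3 gives, for all $t$,

$$\Delta\psi_j(t)=\int_Km_j(x,t)\hat E(x,t)\,dx,$$

where $m_j$ and each of its $t$-derivatives are uniformly bounded.

Let $\chi$ be smooth, compactly supported and equal to $1$ on $U$, and put $T=\ln(1/h)$. The $L^1$ norm of a function is at most a constant times the Sobolev $H^{d_Y}$ norm of its Fourier transform. So $\chi(t/T)m_j(x,t)$ is the transform of a function with $L^1$ norm $O(T^{d_Y/2})$. Hence the part of $\Delta f_{Y|j}$ with transform $\chi(t/T)\Delta\psi_j$ has norm $O(hT^{d_Y/2})$.

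Every factor is the convolution of $N(0,I/M)$ with a probability measure. The remaining part therefore has norm $O(e^{-cT^2})$. Thus $\|\Delta f_{Y|j}\|_1=O(hT^{d_Y/2})$, and (F2) and Lemma 1 bound the error in the intercepts.

**Step 4: the covariate factors.** Solve (5) for the $\Delta A_j(x)$ at each $x\in\mathcal C$, and integrate. Since $\int|x|A_l\le C$ by (R3), (6) gives $\|\Delta A_j\|_{L^1(\mathcal C)}=O(h)$.

Next, $\Delta A_j$ is entire, with $|\Delta A_j(z)|\le Ce^{C|z|^2}$. By Cauchy's estimates, its Taylor polynomial of degree $m$ approximates it on any fixed ball to within $(C/m)^{m/2}$. On that ball, a polynomial of degree $m$ is bounded by $C^m$ times its $L^1(K)$ norm, as one sees by expanding it in Legendre polynomials on a cube inside $K$. Taking $m$ to be a small multiple of $\ln(1/h)$ shows that $\Delta A_j=O(h^{1-\kappa})$ uniformly on every fixed ball.

Lemma 1 now bounds the error in the centre, and gives $\|\bar f_{X|j}-\tilde f_{X|j}\|_1=O(h^{1-\kappa})$. The function $A_j-\tilde\pi_j\bar f_{X|j}$ is constant on the ellipsoids defined by $(\mu_{X|j},\Sigma_{X|j})$. Its $L^1$ norm is $O(h^{1-\kappa})$ on every fixed ball and on $\mathcal C$. Since $\mathcal C$ contains a fixed fraction of each sufficiently large ellipsoid, the same bound holds on all of $\mathbb R^{d_X}$.

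Hence $\|\Delta A_j\|_1=O(h^{1-\kappa})$. This bounds $|\Delta\pi_j|$ and $\|\Delta f_{X|j}\|_1$. ∎

## Appendix B. Extremal rational functions

This appendix collects classical material on interpolation at Fekete points (Walsh, 1969).

Let $a\in(-1,1)$, and let $E\subset(a,1)$ be compact with positive capacity. For $w\in E$, put $b_w(z)=(z-w)/(z+w-2a)$. Then $|b_w|\le1$ on $\operatorname{Re}z\ge a$, with equality on the boundary line, and $g(z,w)=-\ln|b_w(z)|$ is the Green function of this half-plane.

We use the following facts (Saff and Totik, 1997, Section II.5; Port and Stone, 1978). A unique probability measure $\nu$ on $E$ minimizes $\iint g\,d\nu\,d\nu$. The minimum $V$ is positive and finite, and $\int g(z,w)\,d\nu(w)\le V$ everywhere. At $z=1$ this integral equals $V\omega$, where $\omega$ is the probability that Brownian motion from $1$ hits $E$ before the line $\operatorname{Re}z=a$.

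Let $w_1,\dots,w_m\in E$ maximize $\prod_{i\ne j}|b_{w_i}(w_j)|$, and put $B_m=\prod_ib_{w_i}$.

**Lemma 4.** *As $m\to\infty$,*

$$B_m(1)=e^{-m(V\omega+o(1))},\qquad \max_E|B_m|\le e^{-m(V+o(1))},\qquad |B_m'(w_i)|\ge\tfrac14e^{-mV}.$$

*Proof.* Let $V_m$ be the average of $g(w_i,w_j)$ over $i\ne j$. Comparison with independent draws from $\nu$ gives $V_m\le V$. By truncating $g$, any weak limit of $m^{-1}\sum_i\delta_{w_i}$ has energy at most the lower limit of $V_m$ along the same subsequence. So these measures converge to $\nu$, and $V_m\to V$. The first claim follows.

Put $B_{m,i}=B_m/b_{w_i}$. By maximality, $|B_{m,i}(w_i)|=\max_E|B_{m,i}|\ge\max_E|B_m|$. Multiplying over $i$ gives $\max_E|B_m|\le e^{-(m-1)V_m}$.

Finally, $\int-\ln|B_{m,i}|\,d\nu\le(m-1)V$, so $|B_{m,i}(w_i)|\ge e^{-mV}$. Now use $B_m'(w_i)=B_{m,i}(w_i)/\{2(w_i-a)\}$. ∎

Put $S^{-1}=\{1/\eta:\eta\in S\}$ and $\omega_0=1-2\gamma(S)<1$. The map $z\mapsto1/z$ preserves the right half-plane and fixes $1$. By conformal invariance, $\omega_0$ is the probability of hitting $S^{-1}$ before the imaginary axis. For small $\tau>0$, define $\omega_\tau^\pm$ as the value of $\omega$ for these two configurations:

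- $\omega_\tau^+$: $a=-\tau$ and $E=S^{-1}\cup[0,\tau]$;
- $\omega_\tau^-$: $a=\tau$ and $E=S^{-1}\cap[2\tau,1)$.

Then

$$\limsup_{\tau\downarrow0}\omega_\tau^+\le\omega_0,\qquad \omega_\tau^-\uparrow\omega_0\quad\text{as }\tau\downarrow0. \tag{7}$$

The second claim is monotone convergence. For the first, a path that reaches the axis without hitting $S^{-1}$ almost surely stays at a positive distance from the compact set $S^{-1}\cup\{0\}$ until then. Moreover, its hitting time of $\operatorname{Re}z=-\tau$ decreases almost surely to that of the axis.

## Appendix C. Proof of Proposition 2

Let $d$ be the dimension of the factor and $L=M^2$. By (F2) and Lemma 1, there is $\lambda_0\le L$ such that $|\tilde\mu-\mu|$, $\|\tilde\Sigma-\Sigma/\lambda_0\|$ and $\|\bar f-f\|_\infty$ are at most $\epsilon=n^{-\zeta}\ln^Cn$.

Let $P$ be the law of $1/\eta$ under $G$, and $Q$ the law of $\lambda_0/\eta$ under $\tilde G$. Then $Q$ is carried by $(0,\lambda_0]$, it has mass at least $\alpha^*$ at $\lambda_0$, and

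$$\sup_{u\ge0}\Big|\int\lambda^{d/2}e^{-\lambda u}\,d(Q-P)(\lambda)\Big|\le C\epsilon. \tag{8}$$

**A nonnegative test function.** We exploit the positivity of $Q$ through a square, a classical device in moment problems (see Wu and Yang, 2020). Take the first configuration of Appendix B, with $\tau$ small and fixed. Put $m=\lceil\zeta\ln n/(2V)\rceil$ and

$$F(\lambda)=\lambda^{d/2}\Big(\frac3{\lambda+2}\Big)^4\frac{B_m(\lambda)^2}{B_m(1)^2}.$$

Then $F\ge0$ on $(0,L]$ and $F(1)=1$.

For $s=0,1,2$, the rational function $z^{-d/2}(z-1)^sF(z)$ is analytic on $\operatorname{Re}z\ge-\tau$. It is bounded there by $CB_m(1)^{-2}(1+|z|)^{-2}$. By Laplace inversion along the boundary, it equals $\int_0^\infty e^{-zu}g_s(u)\,du$, with $|g_s(u)|\le CB_m(1)^{-2}e^{-\tau u}$.

Integrate (8) against $g_s$. Since $P-\alpha\delta_1$ is carried by $E$, we obtain

$$\Big|\int F\,dQ-\alpha\Big|+\Big|\int(\lambda-1)F\,dQ\Big|+\int(\lambda-1)^2F\,dQ\le\rho, \tag{9}$$

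where, by Lemma 4,

$$\rho=C\,\frac{\epsilon+\max_E|B_m|^2}{B_m(1)^2}\le n^{-\zeta(1-\omega_\tau^+)+o(1)}.$$

By (7), we may choose $\tau$ so that $\rho$ tends to zero polynomially and $\rho\le n^{-2\zeta\gamma(S)+\kappa/2}$ for large $n$.

**Locating the fitted atom.** Each $b_w$ is positive and increasing on $[1,L]$, so $F\ge c$ there. If $\lambda_0\ge1$, (9) gives $c\alpha^*(\lambda_0-1)^2\le\rho$. If $\lambda_0<1$, it gives $(1-\lambda_0)^2(\alpha^*-\rho)\le\rho$. In both cases $|\lambda_0-1|\le C\sqrt\rho$.

The window $I_n$ corresponds to $J=[\lambda_-,L]$, where $\lambda_-=\lambda_0/(1+1/\ln n)$. Hence $c/m\le1-\lambda_-\le C/m$.

**Measuring the window.** The set $E$ stays at a fixed distance from $J$, so $|(\ln F)'|+|(\ln F)''|\le Cm$ on $J$. Consequently $F\ge c$ on $J$.

Let $\xi$ have bounded $C^2$ norm on $[1/2,L]$. Let $T(\lambda)=\xi(1)+T_1(\lambda-1)$ be the first-order Taylor polynomial of $\xi/F$ at $1$. Then $|T_1|\le Cm$, and $|(\xi/F)''|\le Cm^2$ on $J$. We claim that

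$$|\xi\,1_J-TF|\le Cm^2(\lambda-1)^2F\quad\text{on }(0,L].$$

On $J$ this is Taylor's theorem. Off $J$ it follows from $m|\lambda-1|\ge c$. Integrating against $Q$ and using (9) gives

$$\Big|\int_J\xi\,dQ-\alpha\,\xi(1)\Big|\le Cm^2\rho.$$

The choice $\xi=1$ bounds $|\tilde\alpha^\circ-\alpha|$. The choice $\xi=1/\lambda$ bounds $\|\tilde\Sigma^\circ-\Sigma\|$, because $\tilde\alpha^\circ\tilde\Sigma^\circ=\Sigma\int_J\lambda^{-1}dQ+O(\epsilon)$. Finally, take $\xi(\lambda)=\int v(w)\phi(w;\mu,\Sigma/\lambda)\,dw$ for any $v$ with $|v|\le1$. Together with (F1), this bounds the $L^1$ error. ∎

## Appendix D. Proofs of Theorem 1 and Propositions 3 and 4

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\|p-q\|_1\le2H(p,q)$. The next lemma follows the method of Ghosal and van der Vaart (2001) and Zhang (2009).

**Lemma 5.** *For $\vartheta\in\Theta_0$, with probability at least $1-C/n$,*

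$$\ell_n(\tilde\vartheta)-\ell_n(\vartheta)\le-nH^2(p_\vartheta,p_{\tilde\vartheta})+C\ln^3n\qquad\text{for all }\tilde\vartheta\in\Theta.$$

*Proof.* By (R3) and Markov's inequality, the sample lies in the ball $W$ of radius $n^2$ with probability at least $1-C/n$. Put $\epsilon=1/\{n^2\operatorname{vol}(W)\}$.

We first partition the densities into $\mathcal M$ cells of sup-norm diameter at most $\epsilon$ on $W$, with $\ln\mathcal M\le C\ln^3n$. The finite-dimensional parameters are needed only to precision $n^{-C}$, and inflations above $n^C$ contribute negligibly. The remaining values of $\lambda=1/\eta$ fall in $O(\ln n)$ intervals $(a,2a]$.

On the disc $|\lambda-3a/2|\le a$, the function $\lambda^{d/2}e^{-\lambda u}$ is analytic and bounded, uniformly in $u\ge0$. On $(a,2a]$ it is therefore within $n^{-C}$ of a polynomial in $(\lambda-3a/2)/a$, with degree $O(\ln n)$ and bounded coefficients. So each inflation law is described by $O(\ln^2n)$ local moments in $[-1,1]$, each needed to precision $n^{-C}$. This gives the partition.

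For each cell, choose a member $q$ and put $q^+=(q+\epsilon)1_W$. Markov's inequality and a union bound show that, with probability at least $1-1/n$, every cell satisfies

$$\tfrac12\sum_i\ln\frac{q^+}{p_\vartheta}(X_i,Y_i)\le n\ln\int\sqrt{p_\vartheta q^+}+\ln(n\mathcal M).$$

If $p_{\tilde\vartheta}$ is in the cell, then $p_{\tilde\vartheta}\le q^+\le p_{\tilde\vartheta}+2\epsilon$ on $W$. Hence $\int\sqrt{p_\vartheta q^+}\le1-H^2(p_\vartheta,p_{\tilde\vartheta})/2+\sqrt2/n$, and the lemma follows. ∎

*Proof of Theorem 1.* On the event of Lemma 5, every $\hat\vartheta\in\mathcal L_n$ satisfies

$$nH^2(p_\vartheta,p_{\hat\vartheta})\le C\ln^3n+(k-\hat k+\tfrac12)\ln^4n.$$

For large $n$, this forces $\hat k\le k$ and $\|p_\vartheta-p_{\hat\vartheta}\|_1\le Cn^{-1/2}\ln^2n$. Proposition 1 gives $\hat k=k$ and (a). Proposition 2, with $\zeta$ close to $1/2$, gives (b).

Since all members of $\mathcal L_n$ have $k$ groups, Lemma 5 also gives $\sup\Lambda_n\le\Lambda_n(\vartheta)+C\ln^3n$. Thus $\vartheta\in\mathcal L_n$. ∎

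*Proof of Proposition 3.* Put $q_{juv}=r_{juv}p_\vartheta$ and $\hat q_{juv}=\hat r_{juv}p_{\hat\vartheta}$. By Propositions 1 and 2, each $\hat f^1$ and $\hat f^0$ is within $Cn^{-\gamma(S)+\kappa}$ of its target in $L^1$.

In $\hat q_{juv}$, replace in turn the weight, the covariate part, the error part and the slope by their true values. The last replacement costs $C\|\hat\beta_j-\beta_j\|$, by (F1) and (R3). So $\|\hat q_{juv}-q_{juv}\|_1\le Cn^{-\gamma(S)+\kappa}$. Now use

$$p_\vartheta\sum|\hat r_{juv}-r_{juv}|\le\sum|\hat q_{juv}-q_{juv}|+|p_{\hat\vartheta}-p_\vartheta|.$$

At each point, the excess error probability of the plug-in rule is at most $\sum|\hat r_{juv}-r_{juv}|$. ∎

*Proof of Proposition 4.* Write each inflation law of group 1 as $\alpha^*\delta_1+(1-\alpha^*)G_1$, and replace $G_1$ by $(1-1/n)G_1+\delta_{R^2}/n$. The resulting $\vartheta'\in\Theta$ has $p_{\vartheta'}\ge(1-1/n)^2p_\vartheta$. At the added points, $p_{\vartheta'}\ge cn^{-2}R^{-d_X-d_Y}$.

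All densities in the model are bounded by $C$. Comparing $\hat\vartheta$ with $\vartheta'$ therefore gives, on the original sample,

$$\ell_n(\hat\vartheta)\ge\ell_n(\vartheta)-CN\ln(nR)-C\ln^4n.$$

Lemma 5 yields $H(p_\vartheta,p_{\hat\vartheta})\le Cn^{-\zeta}$. Apply Propositions 1 and 2. ∎

## Appendix E. Proof of Theorem 2

Let the chosen factor belong to group 1 and have dimension $d$. In standardized coordinates, put $\phi_z(w)=(z/2\pi)^{d/2}e^{-z|w|^2/2}$. For $\operatorname{Re}z\ge\tau>0$,

$$|\phi_z|\le(|z|/\tau)^{d/2}\phi_\tau. \tag{10}$$

**A nearly invisible perturbation.** Suppose first that $\omega_0>0$. Take the second configuration of Appendix B, with $\tau$ so small that $\omega_\tau^->0$ and $\omega_\tau^->\omega_0-\kappa$. Put $m=\lceil\ln n/(2V)\rceil$, and consider

$$z\longmapsto\frac{B_m(1)\,\phi_z(w)}{z^d(z-1)B_m(z)}$$

on $\operatorname{Re}z\ge\tau$. This function has simple poles at $1,w_1,\dots,w_m$ and is $O(|z|^{-1-d/2})$ at infinity. On the boundary line, $|B_m|=1$. The residue theorem and (10) give

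$$\Big|\phi_1+\sum_ic_i\phi_{w_i}\Big|\le CB_m(1)\phi_\tau,\qquad c_i=\frac{B_m(1)}{w_i^d(w_i-1)B_m'(w_i)}\in\mathbb R.$$

By Lemma 4, $\sum_i|c_i|\le CmB_m(1)e^{mV}$. Integration over $w$ shows that $c_0=-1-\sum_ic_i$ satisfies $|c_0|\le CB_m(1)$. Put

$$\sigma=\delta_1+\sum_ic_i\delta_{1/w_i}+c_0\delta_{1/w_1},\qquad \Delta=\frac{e^{-mV}}{m^2B_m(1)}=n^{-(1-\omega_\tau^-)/2+o(1)}.$$

The signed measure $\sigma$ has total mass zero and mass one at $1$. Its remaining mass lies on a fixed bounded part of $S$. Moreover,

$$\Delta\|\sigma\|_{TV}\to0,\qquad \Delta\Big|\int\phi_{1/\eta}\,d\sigma(\eta)\Big|\le o(n^{-1/2})\,\phi_\tau,\qquad n^{\gamma(S)+\kappa}\Delta\to\infty. \tag{11}$$

If $\omega_0=0$, then $\gamma(S)=1/2$. In this case (11) holds with $\sigma=\delta_1-\delta_{\eta_0}$ for any $\eta_0\in S$, $\tau=1/\eta_0$ and $\Delta=n^{-1/2}/\ln n$.

**Two hypotheses.** Put $G_*=(1-c)\delta_1+c\delta_{\eta_1}$. Here $\eta_1$ is large and fixed, and $c>0$ is then so small that $1-c>\alpha^*$ and $\int\sqrt\eta\,dG_*<M$.

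- If $S$ is unbounded, take $\eta_1\in S$ with $\eta_1\ge1/\tau$, and put $G^0=G_*$.
- Otherwise $k\ge2$. Put $G^0=\delta_1$, and give both factors of group 2 the inflation law $G_*$.

Let $\vartheta$ and $\vartheta'$ assign to the chosen factor the laws

$$G=(1-\Delta\|\sigma\|_{TV})G^0+\Delta|\sigma|,\qquad G'=G+\Delta\sigma.$$

Both are probability measures, and $\vartheta,\vartheta'\in\mathcal N$ for large $n$. Their values of $\alpha$ differ by $\Delta$.

By (11), $|p_{\vartheta'}-p_\vartheta|\le o(n^{-1/2})\Psi$. Here $\Psi$ is the fixed Gaussian density of group 1 with the chosen factor inflated by $1/\tau$.

Also $p_\vartheta\ge c'\Psi$ for some fixed $c'>0$. In the first case this follows from $\eta_1\ge1/\tau$. In the second, group 2 contains a Gaussian component whose covariance is $\eta_1$ times a fixed positive definite matrix. For large $\eta_1$, its density dominates a multiple of $\Psi$.

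Hence $\int(p_{\vartheta'}-p_\vartheta)^2/p_\vartheta=o(1/n)$, and the total variation distance between the two laws of the sample tends to zero. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $1/2-o(1)$. ∎

## Appendix F. The role of (R1) and (R2)

Take $d_X=d_Y=1$, unit reference variances, and $S=[\eta,\infty)$.

**Without (R1).** Let three groups share their regression and error law, with covariate centres $-1,0,1$. The functions $e^{-2\sqrt{2s+1}}$ and $-2\cos(\sqrt{2s})e^{-2\sqrt{2s+1}}$ are analytic on $\operatorname{Re}s\ge-1/4$, and are $O(e^{-c\sqrt{|s|}})$ there. They are therefore Laplace transforms of finite signed measures with exponential tails. Shift these measures by $\eta$, and call them $\sigma_1$ and $\sigma_0$.

Choose inflation laws that dominate small multiples of $|\sigma_1|+|\sigma_0|$. Add $\epsilon\sigma_1$ to $\pi_jG_{X|j}$ in the two outer groups, and $\epsilon\sigma_0$ in the middle group. Setting $s=t^2/2$ shows that the characteristic function of $X$ is unchanged, and hence so is the joint law. The outer weights $\pi_j$ change while $\pi_j\alpha_{X|j}$ does not. So $\alpha_{X|j}$ is not identifiable.

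**Without (R2).** Let two groups have $X\sim N(0,1)$, zero intercepts, and slopes $0$ and $1$. Give their typical points masses $1/2$ and $1/2-\Delta$. Assign the remaining mass $\Delta$, with error inflation $\eta_1=1/(4\Delta^2)$, to group 1 under one hypothesis and to group 2 under the other.

Condition (R3) holds for small $\Delta$. The squared Hellinger distance between the hypotheses is at most $\Delta/(4\eta_1)=\Delta^3$. They are thus indistinguishable when $\Delta=o(n^{-1/3})$, although $\alpha_{Y|1}$ differs by about $2\Delta$. ∎
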